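# Polynomial-Time Policy Optimization for s-Rectangular Robust Average Cost MDPs with Full-Support KL and Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for robust average cost Markov decision processes (MDPs) depend on mismatch coefficients, mixing times or bias spans, which can be exponential in the length of the input. This paper removes that dependence for Kullback–Leibler (KL) balls of positive radius around a strictly positive nominal kernel. We compute an $\epsilon$-optimal policy in time polynomial in the input length and $\log(1/\epsilon)$. The result holds for $s$-rectangular uncertainty, where actions share a budget and optimal policies may need to randomize. It also holds for discounted costs with the discount factor given in binary. For $\ell_k$, Hellinger and likelihood balls taken in the whole simplex, the nominal kernel may be arbitrary. All these cases follow from one theorem about convex uncertainty sets with a geometric property that we call divertibility. Positivity cannot be dropped from the KL result, and KL cannot be replaced by a power divergence of higher order, unless simple stochastic games are solvable in polynomial time.

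## 1 Introduction

An MDP with a known transition kernel can be solved in polynomial time by linear programming, however long its horizon is and however slowly it mixes. A robust MDP [14, 16, 23] replaces the kernel by an uncertainty set, from which an adversary, called nature, picks the worst element. Its Bellman inequalities are not convex, so the linear programming argument is lost.

The loss is most serious under the average cost criterion, where no discount factor forces convergence. Sun, He, Miao and Zou [19] study this criterion for divergence balls around a nominal kernel, with KL as their running example. Under ergodicity, they obtain the rate $(1-1/M)^k$ for robust policy mirror descent, where $M$ is a ratio of stationary distributions. With two states and a transition probability of $2^{-L}$, this ratio can already be of order $2^L$. Their rate therefore leaves open whether the problem is efficiently solvable.

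For arbitrary uncertainty sets there is a known obstacle. General $(s,a)$-rectangular sets encode simple stochastic games (SSGs) [6], and general $s$-rectangular sets encode simultaneous-move stochastic games [18]. No polynomial-time algorithm is known for either. We show that KL balls around positive kernels avoid this obstacle, even in the $s$-rectangular case, and we identify the geometric reason.

### 1.1 Main Contributions

**A sufficient condition for polynomial time.** Informally, a set is *divertible* if, whenever it contains two different transition laws, it also contains a law that sends a comparable amount of probability to a prescribed state. Theorem 4.2 solves discounted problems with convex, divertible $s$-rectangular sets, given a linear optimization oracle. The time is polynomial in the input length, the divertibility constant and $\log(1/\epsilon)$. In particular, the horizon enters only through its logarithm.

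**Polynomial time for KL and other $s$-rectangular balls.** For KL balls, the divertibility constant is only logarithmic in the inverse of the smallest nominal probability. This gives our main result, Theorem 4.4, for average and discounted costs. The theorem also covers norm balls and power divergences $D_\alpha$ of order $\alpha<1$, taken in the whole simplex. The radii must be positive but may be exponentially small. Ergodicity is not assumed.

**The limits of the result.** Theorem 4.6 supplies the hardness entries of the following table. The algorithms apply to $s$-rectangular balls, while hardness already holds for ergodic $(s,a)$-rectangular instances.

| Ball | Arbitrary nominal kernel | Positive nominal kernel |
|---|---|---|
| $\ell_k$ norms; $D_\alpha$ with $\alpha<1$ | polynomial | polynomial |
| KL ($\alpha=1$) | SSG-hard | **polynomial** |
| $D_\alpha$ with $\alpha>1$, such as $\chi^2$ | SSG-hard | SSG-hard |

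### 1.2 Related Works

**Robust average cost MDPs.** Bellman equations, value iteration and the relation to discounting are developed in [9, 21, 22]. Polytopic instances are reduced to turn-based stochastic games in [5]. The mirror descent method of [19] builds on the discounted method of [15]. These works do not give a running time polynomial in the input length.

**Complexity of robust MDPs.** Strategy iteration for turn-based games is strongly polynomial at a fixed discount factor [11] or under bounded return times [1]. Fixed-discount results for $\ell_\infty$ and $\ell_1$ balls appear in [2, 3]; see also [20, 25] for further complexity results. The model of [2] allows a prescribed successor set for each state-action pair and contains turn-based games. Our theorem does not cover norm balls restricted in that way. A quasipolynomial algorithm for turn-based stochastic mean-payoff games is announced in [17]. For $s$-rectangular balls, [12, 13] accelerate the individual Bellman update, while the number of updates still grows with the horizon. We know of no published polynomial-time algorithm at arbitrary horizons for these $s$-rectangular balls, or for KL balls around positive kernels even under $(s,a)$-rectangularity.

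**Convex formulations.** Grand-Clément and Petrik [8] convexify entropy-regularized robust MDPs by exponentiating the values. Wolter and Sutter [24] control the scale of those variables by repeated recentering. We use both ideas. We do not regularize, however, and our constraints need not be convex: valid cutting planes come from the geometry of the uncertainty set. Our growing set of active states follows Chandrasekaran's method for complementarity problems [4].

## 2 Preliminaries and Problem Formulation

### 2.1 Robust Average Cost MDPs

Let $\mathcal S$ be a set of $n\ge2$ states, $\mathcal A$ a finite set of actions, and $r:\mathcal S\times\mathcal A\to[0,1]$ a cost function. Write $e_z$ for the point mass at $z$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate.

The uncertainty set is $\mathcal P=\prod_s\mathcal P_s$, where each $\mathcal P_s\subseteq\Delta(\mathcal S)^{\mathcal A}$ is nonempty, compact and convex. For a stationary randomized policy $\pi$, define
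$$
g^\pi_P(s)=\lim_{N\to\infty}\frac1N\,\mathbb E^{\pi,P}_s\sum_{t<N}r(s_t,a_t),\qquad
g^\pi_{\mathcal P}(s)=\sup_{P\in\mathcal P}g_P^\pi(s),\qquad
g^*(s)=\inf_\pi g^\pi_{\mathcal P}(s).
$$
Let $r^\pi$ and $P^\pi$ be the induced cost vector and transition matrix. For any $w\in\mathbb R^{\mathcal S}$, telescoping gives
$$
\min_s\,(r^\pi+P^\pi w-w)(s)\ \le\ g_P^\pi\ \le\ \max_s\,(r^\pi+P^\pi w-w)(s). \tag{1}
$$

Our main examples are balls around a nominal kernel $(p_{sa})$, with radii $R_s,R_{sa}>0$:
$$
\mathcal P_s=\Big\{q\in\Delta(\mathcal S)^{\mathcal A}:\ \sum_aD(q_a,p_{sa})\le R_s,\quad D(q_a,p_{sa})\le R_{sa}\ \text{for all }a\Big\}. \tag{2}
$$
Taking $R_{sa}=R_s$ gives the usual $s$-rectangular ball. Taking $R_{sa}=R$ and $R_s=|\mathcal A|R$ gives the $(s,a)$-rectangular model of [19].

The power divergences [7] are
$$
D_\alpha(q,p)=\frac{1-\sum_{i:p_i>0}p_i^{1-\alpha}q_i^\alpha}{\alpha(1-\alpha)}\quad(\alpha\ne0,1),\qquad D_1(q,p)=\mathrm{KL}(q\|p),\qquad D_0(q,p)=\mathrm{KL}(p\|q).
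$$
For $\alpha\ge1$, the value is $+\infty$ if $q$ has mass outside the support of $p$. The orders $0$, $1/2$ and $2$ give likelihood, Hellinger and $\chi^2$ balls.

We call an instance of (2) **admissible** in each of the following cases:

* **(a)** $D=D_1$ and every nominal probability is positive.
* **(b)** $D(q,p)=\|q-p\|_k^k$ for a fixed rational $k\ge1$, or $D(q,p)=\|q-p\|_\infty$.
* **(c)** $D=D_\alpha$ for a fixed rational $\alpha<1$.

### 2.2 Robust Discounted Cost MDPs

Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. For $\pi\in\Delta(\mathcal A)$, put
$$
T_s^\pi V=\max_{q\in\mathcal P_s}\sum_a\pi_a\big(r(s,a)+\gamma q_a\cdot V\big),\qquad
T_sV=\min_\pi T_s^\pi V=\max_{q\in\mathcal P_s}\min_a\big(r(s,a)+\gamma q_a\cdot V\big).
$$
The last equality is the minimax theorem. The operator $T=(T_s)_s$ is monotone and satisfies $T(V+c)=TV+\gamma c$. The same holds for the operator $T^\pi$ of a policy. Both are therefore contractions. Their fixed points are the optimal robust value $V^*\in[0,H]^{\mathcal S}$ and the robust value $V^\pi$ [23]. For $\eta\ge0$, iteration gives
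$$
V\le TV+\eta\ \Rightarrow\ V\le V^*+\eta H,\qquad T^\pi V\le V+\eta\ \Rightarrow\ V^\pi\le V+\eta H. \tag{3}
$$

### 2.3 Model of Computation

All data, including $\gamma$, are rational numbers written in binary, and running time counts bit operations.

**Assumption 2.1.** Given $s$, a rational linear objective and $\delta>0$, one can find a rational point of $\mathcal P_s$ that maximizes the objective up to $\delta$. The time is polynomial in the lengths of the instance and the objective and in $\log(1/\delta)$.

We use two standard results on the ellipsoid method [10, Theorem 3.2.1 and Section 4.3].

* **(E1)** Given a dimension $d$ and $\rho>0$, the central-cut method makes $\mathrm{poly}(d,\log(1/\rho))$ rational queries $X$ and receives a nonzero rational vector $c$ for each. At the end, no cube of side $\rho$ in $[1,3/2]^d$ lies in all the half-spaces $\{X':c\cdot(X'-X)\le0\}$. The queries have length $\mathrm{poly}(d,\log(1/\rho))$, and the time is polynomial in these parameters and the lengths of the answers.
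* **(E2)** Suppose a convex body has known inner and outer balls and a weak membership oracle. A convex Lipschitz function with an approximate evaluation oracle can then be minimized over it to accuracy $\delta$ in oracle-polynomial time, with polynomial dependence on $\log(1/\delta)$. A small move toward the inner center makes the output exactly feasible.

The function $\pi\mapsto T_s^\pi V$ is convex and Lipschitz. Assumption 2.1 and (E2) therefore let us approximate $T_sV$ and find a nearly minimizing $\pi$ in polynomial time. All these objectives are 1-Lipschitz in $V$ for the maximum norm. We can thus also handle vectors $V$ that involve logarithms of rationals, by rounding them first.

**Lemma 2.2.** *Admissible instances satisfy Assumption 2.1. Moreover, one can compute in polynomial time a rational $\lambda\in(0,1/2]$ such that, for all states $s$ and $z$, some $q\in\mathcal P_s$ has $q_a(z)\ge\lambda$ for every $a$.*

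## 3 The Anchored Cutting-Plane Method

We first define divertibility and derive an upper bound on nature's response. We then turn that bound into an algorithm.

### 3.1 Divertible Uncertainty Sets

**Definition 3.1.** Let $\kappa\ge1$ be an integer and $\xi\ge0$. The set $\mathcal P_s$ is *$(\kappa,\xi)$-divertible toward $z$* if, for all $q,q'\in\mathcal P_s$, there is $q''\in\mathcal P_s$ such that for every action $a$,
$$
q''_a(i)\le\frac{q_a(i)+q'_a(i)}2\quad(i\ne z),\qquad
\sum_{i\ne z}\Big(\sqrt{q_a(i)}-\sqrt{q'_a(i)}\Big)^2\le\kappa\,q''_a(z)+\xi. \tag{4}
$$

Thus $q''$ arises from the midpoint of $q$ and $q'$ by moving mass to $z$. Its mass at $z$ must pay for the squared Hellinger distance between $q$ and $q'$ away from $z$.

**Lemma 3.2.** *The set (2) is $(\kappa,\xi)$-divertible toward $z$ in the following cases.*

* *(a) For $D=D_1$ with $p_z:=\min_ap_{sa}(z)>0$: any $\xi\in(0,1]$ and any $\kappa\ge4\log\frac4{\xi p_z}$.*
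* *(b) For $D(q,p)=\psi(q-p)$ with $\psi:\mathbb R^n\to\mathbb R$ convex and permutation invariant: $\xi=0$ and $\kappa=4n$.*
* *(c) For $D=D_\alpha$ with $\alpha<1$: $\xi=0$ and any $\kappa\ge4\max\{1,\alpha/(1-\alpha)\}$.*

For KL, averaging two laws saves an amount of budget proportional to their squared Hellinger distance. Moving mass to $z$ spends that budget at only a logarithmic price per unit.

The map $V\mapsto T_s^\pi V$ is convex, so a worst-case kernel gives a lower bound on it. A cutting plane needs an upper bound. The next lemma provides one, at the price of changing the value at a single state.

**Lemma 3.3.** *Let $\mathcal P_s$ be $(\kappa,\xi)$-divertible toward $z$. Let $\tau>0$, and let $B\in\mathbb R^{\mathcal S}$ satisfy $B(z)\ge B(i)+2\kappa\tau$ for all $i\ne z$. Fix $\pi\in\Delta(\mathcal A)$, let $q\in\mathcal P_s$ attain $T_s^\pi B$ up to $\delta$, and put $\bar q=\sum_a\pi_aq_a$. Then every $d$ with $d(z)=0$ and $\|d\|_\infty\le\tau$ satisfies*
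$$
T_s^\pi(B+d-2\kappa\tau e_z)\le T_s^\pi(B+2\kappa\tau e_z)+\gamma\tau\sum_{i\ne z}\bar q(i)\big(e^{d(i)/\tau}-1\big)+2\delta+4\tau\xi .
$$

The error in this bound does not grow with the horizon, because it is charged to the value at $z$. The algorithm will treat that value as a boundary condition.

### 3.2 The Algorithm

We guess a state $z$ of maximal value and its value $M\in[0,H]$. Put $\mathcal S'=\mathcal S\setminus\{z\}$. The *anchored value* $W=W_{z,M}$ is the solution of
$$
W(z)=M,\qquad W(s)=\min\{M,\,T_sW\}\quad(s\in\mathcal S'). \tag{5}
$$
The right side is a monotone contraction. Hence $W$ is unique, lies in $[0,M]^{\mathcal S}$, and is nondecreasing in $M$. For the rest of this section, assume that
$$
\text{every }\mathcal P_s\text{ is }(\kappa,\xi)\text{-divertible toward }z,\qquad \xi=\frac1{400nH}. \tag{6}
$$

Suppose we know $U\in\mathbb Q^{\mathcal S'}$ and a rational $E>0$ with $U\le W\le U+E$ on $\mathcal S'$. Our goal is to shrink $E$. Since $W\le M$, replacing $U$ by $\min\{U,M-E\}$ preserves these bounds, so we may assume $U\le M-E$. Set
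$$
\tau=\frac E{6n\kappa},\qquad\delta=\frac{\tau}{100nH},\qquad m_j=M-E+\tau+5j\kappa\tau\quad(0\le j\le n). \tag{7}
$$
Then $m_n\le M$ and $4\tau\xi=\delta$.

For $X$ in the box $[1,3/2]^{\mathcal S'}$, let $V[X,m]$ be the vector equal to $U+\tau\log X$ on $\mathcal S'$ and to $m$ at $z$. Its Bellman residual at $s\in\mathcal S'$ is
$$
F_s(X,m)=T_sV[X,m]-V[X,m](s).
$$
A constraint violated at level $m_{j+1}$ yields a linear cut that is valid at level $m_j$.

**Lemma 3.4.** *Let $j<n$, $s\in\mathcal S'$, and let $X$ be in the box. Let $\pi$ attain $T_sV[X,m_{j+1}]$ up to $\delta$. Let $q\in\mathcal P_s$ attain $T_s^\pi V[X,m_j+3\kappa\tau]$ up to $\delta$, and put $\bar q=\sum_a\pi_aq_a$. Then every $X'$ in the box with $F_s(X',m_j)\ge F_s(X,m_{j+1})+4\delta$ satisfies*
$$
(1-\gamma)\Big(\frac{X'_s}{X_s}-1\Big)+\gamma\sum_{i\in\mathcal S'}\bar q(i)\Big(\frac{X'_s}{X_s}-\frac{X'_i}{X_i}\Big)\le0. \tag{8}
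$$

The box is much smaller than the current error $E$, so it may contain no point that satisfies all the Bellman inequalities. We impose them only on an active set $I\subseteq\mathcal S'$ and freeze the other coordinates:
$$
\mathcal X_j(I)=\big\{X\in[1,3/2]^{\mathcal S'}:\ X_s=1\ \ (s\notin I),\quad F_s(X,m_j)\ge-7j\delta\ \ (s\in I)\big\}.
$$

**Lemma 3.5.** *Let $j<n$ and suppose $\mathcal X_j(I)$ is nonempty. Then it has a greatest element $X^*$. Under Assumption 2.1, a polynomial-time procedure $\mathrm{Search}(j,I)$ returns a rational $\hat X\in\mathcal X_{j+1}(I)$ with $\tau\log\hat X\ge\tau\log X^*-\delta$.*

**Algorithm 1: Refine$(z,M,U,E)$**

1. Replace $U$ by $\min\{U,M-E\}$, define the parameters (7), and set $I=\emptyset$.
2. For $j=0,1,\dots$:
   * Compute $\hat X=\mathrm{Search}(j,I)$.
   * Estimate $F_s(\hat X,m_{j+1})$ to within $\delta$ for every $s\in\mathcal S'\setminus I$.
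   * Add to $I$ all states whose estimate is at least $-2\delta$. If there are none, leave the loop.
3. Choose $U'$ with entries in $(\tau/100)\mathbb Z$ such that $0.07\tau\le U+\tau\log\hat X-U'\le0.15\tau$.
4. Return $U'$ and $E'=E-\tau/6$.

**Algorithm 2: Anchored cutting-plane method**

Input: a set $\mathcal Z\subseteq\mathcal S$ of candidate anchors and an accuracy $\epsilon\in(0,1)$. Put $\eta=\epsilon/(9H^2)$.

1. To *test* $(z,M)$, start from $U=0$ and $E=H$, and apply Refine until $E\le\eta$. Extend $U$ by $U(z)=M$ and estimate $T_zU$ to within $\eta$. Accept if the estimate is at least $M-2\eta$.
2. For each $z\in\mathcal Z$, test $M=0$. Then bisect $[0,H]$ down to length $\eta$. An accepted midpoint becomes the lower endpoint, and a rejected one becomes the upper endpoint.
3. Let $\hat V$ be the coordinatewise maximum of the vectors $U$ from all accepted tests.
4. Return $\hat V$ and a policy $\hat\pi$ with $T^{\hat\pi}\hat V\le T\hat V+\eta$.

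## 4 Theoretical Results

Each refinement reduces the error by a factor that does not depend on the discount.

**Lemma 4.1.** *Suppose Assumption 2.1 and (6) hold, and $U\le W\le U+E$ on $\mathcal S'$. Then Algorithm 1 calls Search at most $n$ times, and its output satisfies*
$$
U'\le W\le U'+E'\quad\text{on }\mathcal S',\qquad E'=\Big(1-\frac1{36n\kappa}\Big)E .
$$

### 4.1 General Divertible Sets

**Theorem 4.2.** *Let the sets $\mathcal P_s$ be compact and convex and satisfy Assumption 2.1. Suppose that $\mathcal Z$ contains a maximizer of $V^*$, as $\mathcal Z=\mathcal S$ does, and that (6) holds for every $z\in\mathcal Z$. Then Algorithm 2 returns $\hat V$ and a stationary policy $\hat\pi$ with*
$$
\|\hat V-V^*\|_\infty\le\epsilon,\qquad T^{\hat\pi}V^*\le V^*+(1-\gamma)\epsilon,\qquad V^{\hat\pi}\le V^*+\epsilon .
$$
*It makes $O(\kappa n^4\log^2(2H/\epsilon))$ runs of (E1). Its running time is polynomial in the input length, $\kappa$ and $\log(1/\epsilon)$.*

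**Remark 4.3.** Dependence on $\log\kappa$ in place of $\kappa$ would extend the theorem to all convex $s$-rectangular sets satisfying Assumption 2.1, and hence to discounted stochastic games. To see this, replace $\mathcal P_s$ by $(1-\beta)\mathcal P_s+\beta\Delta(\mathcal S)^{\mathcal A}$, which changes $V^*$ by at most $\beta H^2$. The new set is $(\lceil2/\beta\rceil,0)$-divertible toward any $z$: average the first components and set every row of the second to $e_z$.

### 4.2 KL, Norm and Power-Divergence Balls

**Theorem 4.4 (main result).** *Given an admissible instance of (2) and $\epsilon\in(0,1)$, one can compute a stationary policy $\hat\pi$ and a number $\hat g$ such that*
$$
g_{\mathcal P}^{\hat\pi}(s)\le g^*(s)+\epsilon,\qquad|\hat g-g^*(s)|\le\epsilon\qquad\text{for all }s,
$$
*in deterministic time polynomial in the input length and $\log(1/\epsilon)$. For discounted costs with $\gamma$ given in binary, an $\epsilon$-optimal policy and an $\epsilon$-approximation of $V^*$ can be computed within the same kind of bound.*

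**Remark 4.5.** For discounted KL balls, it suffices that one maximizer of $V^*$ has positive probability in every nominal row. An absorbing failure state of cost 1 that can be entered from every row is an example. Apply Theorem 4.2 and Lemma 3.2(a), with $\mathcal Z$ the set of states in all nominal supports. Assumption 2.1 follows as in Appendix A, working on the support of each row.

### 4.3 Limits of the Result

**Theorem 4.6.** *Fix a rational $\alpha\ge1$. Consider $(s,a)$-rectangular $D_\alpha$ balls with a common positive radius, such that every policy and every kernel in $\mathcal P$ induce an irreducible aperiodic chain. If $\alpha>1$, require also that the nominal kernel be positive. If $g^*$ can be approximated to within $\epsilon$ on these instances in time polynomial in the input length and $\log(1/\epsilon)$, then simple stochastic games can be solved in polynomial time.*

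One cannot solve the hard KL instances by filling their zeros with small numbers and applying Theorem 4.4. Nature can raise a nominal probability $2^{-L}$ to order $R/L$, which changes the game substantially.

## 5 Conclusion

We showed that $s$-rectangular robust average cost MDPs with KL balls around a positive kernel can be solved to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. The same holds for $\ell_k$ balls and power divergences of order below one, taken in the whole simplex. The algorithm is model based and is not strongly polynomial. Its exponent is large, and we make no claim about its practical speed. It remains open whether a first-order policy update can exploit divertibility, and which sparse KL instances are tractable.

## A Proof of Lemma 2.2

Let $q=(1-\lambda)p+\lambda\nu$, where $\nu\in\Delta(\mathcal S)$ and $\lambda\le1/2$.

* In case (a), convexity gives $D(q,p)\le\lambda\log(1/\min_ip_i)$.
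* In case (b), $D(q,p)\le\|q-p\|_1\le2\lambda$.
* In case (c), the formula for $D_\alpha$ is nonincreasing in each $q_i$. Since $q\ge(1-\lambda)p$, we get $D(q,p)\le C_\alpha\lambda$ for a constant $C_\alpha$.

We can therefore choose $\lambda$ of polynomial length so that each row uses at most $1/|\mathcal A|$ of the smallest radius. Then $\mathcal P_s$ contains $\prod_a\big((1-\lambda)p_{sa}+\lambda\Delta(\mathcal S)\big)$. Taking $\nu=e_z$ proves the second claim. The same product contains a known ball, with radius of polynomial length, in the affine hull of $\Delta(\mathcal S)^{\mathcal A}$.

A point with a nonpositive coordinate is not in the relative interior of $\mathcal P_s$. At rational points with positive coordinates, $D$ can be evaluated to any accuracy in polynomial time. If such a point exceeds each budget by a factor of at most $1+\beta$, then moving it a fraction $\beta$ toward the nominal kernel makes it feasible, by convexity and $D(p,p)=0$. This gives a weak membership oracle, and (E2) gives Assumption 2.1. ∎

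## B Proof of Lemma 3.2

We treat each action separately. Let $p,q,q'\in\Delta(\mathcal S)$ with $D(q,p)$ and $D(q',p)$ finite. Put $\mu=(q+q')/2$ and $h_i=(\sqrt{q_i}-\sqrt{q_i'})^2$. It suffices to construct $q''$ that satisfies (4) and
$$
D(q'',p)\le\tfrac12D(q,p)+\tfrac12D(q',p), \tag{9}
$$
because (9) preserves every budget in (2).

**(a)** Let $J=\{i\ne z:\ p_i>0,\ \mu_i\ge\xi p_i/2\}$ and $h_J=\sum_{i\in J}h_i$. Since $h_i\le2\mu_i$, the indices outside $J\cup\{z\}$ contribute at most $\xi$ to $\sum h_i$. Define
$$
q_i''=\mu_i-h_i/\kappa\quad(i\in J),\qquad q_z''=\mu_z+h_J/\kappa,
$$
and $q_i''=\mu_i$ otherwise. As $\kappa\ge4$, we have $q_i''\ge\mu_i/2\ge\xi p_i/4$ on $J$. Thus $q''$ is a distribution and (4) holds.

If $h_J=0$, then (9) follows from convexity. Otherwise, the tangent inequality at $q''$ gives
$$
\mathrm{KL}(q''\|p)-\mathrm{KL}(\mu\|p)\le\sum_{i\in J}\frac{h_i}\kappa\Big(\log\frac{q_z''}{p_z}-\log\frac{q_i''}{p_i}\Big)\le\frac{h_J}\kappa\log\frac4{\xi p_z}\le\frac{h_J}4 .
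$$
On the other hand, the standard bound $\mathrm{KL}(q\|\mu)\ge\|\sqrt q-\sqrt\mu\|_2^2$ gives
$$
\tfrac12\mathrm{KL}(q\|p)+\tfrac12\mathrm{KL}(q'\|p)-\mathrm{KL}(\mu\|p)=\tfrac12\mathrm{KL}(q\|\mu)+\tfrac12\mathrm{KL}(q'\|\mu)\ge\tfrac14\|\sqrt q-\sqrt{q'}\|_2^2\ge\frac{h_J}4 .
$$
Together these prove (9).

**(b)** Consider the distributions $\tilde q$ with $\tilde q_i\le q_i$ for $i\ne z$ and $\psi(\tilde q-p)\le\psi(q-p)$. Choose one that maximizes $\tilde q_z$, and put $v=\tilde q-p$.

We claim that $v_z=\max_iv_i$. Otherwise a largest coordinate $v_i$ exceeds $v_z$. It is positive because $v$ sums to zero, so $\tilde q_i>0$. Moving a little mass from $i$ to $z$ replaces $v$ by a convex combination of $v$ and the vector with these two coordinates swapped. This does not increase $\psi$, which contradicts maximality.

It follows that $\|v\|_1\le2(n-1)v_z\le2(n-1)\tilde q_z$, and therefore
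$$
\sum_{i\ne z}|q_i-p_i|\le(\tilde q_z-q_z)+\|v\|_1\le2n\tilde q_z .
$$
Construct $\tilde q'$ from $q'$ in the same way, and set $q''=(\tilde q+\tilde q')/2$. Convexity gives (9), and $q''\le\mu$ away from $z$. Finally,
$$
\sum_{i\ne z}h_i\le\sum_{i\ne z}|q_i-q_i'|\le4nq_z''.
$$

**(c)** Let $A_\alpha(x,y)=((x^\alpha+y^\alpha)/2)^{1/\alpha}$ be the power mean, extended by continuity, with $A_0(x,y)=\sqrt{xy}$. It is nondecreasing in $\alpha$. Put $q_i''=A_\alpha(q_i,q_i')\le\mu_i$ for $i\ne z$, and give the remaining mass to $z$. Then $q_z''\ge\mu_z\ge A_\alpha(q_z,q_z')$.

The formula for $D_\alpha$ is affine in the numbers $q_i^\alpha$, or in $\log q_i$ when $\alpha=0$. It is also nonincreasing in each $q_i$. Hence (9) holds.

We have $A_1(x,y)-A_{1/2}(x,y)=(\sqrt x-\sqrt y)^2/4$. For $\alpha\le1/2$, this gives $\mu_i-q_i''\ge h_i/4$. For $1/2<\alpha<1$, let $\theta=(1-\alpha)/\alpha$. Hölder's inequality gives
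$$
A_\alpha\le A_{1/2}^\theta A_1^{1-\theta}\le\theta A_{1/2}+(1-\theta)A_1,
$$
so $\mu_i-q_i''\ge\theta h_i/4$. In both cases, summing over $i\ne z$ gives (4). ∎

## C Proof of Lemma 3.3

A bar denotes averaging over actions with weights $\pi$, and $\bar r=\sum_a\pi_ar(s,a)$. For $y\in\mathcal P_s$, define the loss
$$
\ell(y)=T_s^\pi B-\bar r-\gamma\bar y\cdot B\ge0.
$$
By assumption, $\ell(q)\le\delta$.

Fix $q'\in\mathcal P_s$ and take $q''$ from Definition 3.1. Let $u=\bar q''(z)-\frac12(\bar q(z)+\bar q'(z))\ge0$. The vector $\bar q''$ arises from the midpoint of $\bar q$ and $\bar q'$ by moving total mass $u$ to $z$. Each unit moved gains at least $2\kappa\tau$ against $B$. Therefore
$$
0\le\ell(q'')\le\tfrac12\big(\ell(q)+\ell(q')\big)-2\gamma\kappa\tau u. \tag{10}
$$

For numbers $x,y\ge0$ and $|c|\le\tau$, Young's inequality gives
$$
(y-x)c=(\sqrt y-\sqrt x)^2c+2(\sqrt y-\sqrt x)\sqrt x\,c\le4\tau(\sqrt y-\sqrt x)^2+\frac{xc^2}{3\tau}.
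$$
Apply this with $x=q_a(i)$, $y=q_a'(i)$ and $c=d(i)$. Sum over $i\ne z$, average over $a$, and use (4) and then (10):
$$
\begin{aligned}
\gamma(\bar q'-\bar q)\cdot d&\le4\gamma\kappa\tau\,\bar q''(z)+4\tau\xi+\frac{\gamma\,\bar q\cdot d^2}{3\tau}\\
&\le2\gamma\kappa\tau\big(\bar q(z)+\bar q'(z)\big)+\ell(q)+\ell(q')+4\tau\xi+\frac{\gamma\,\bar q\cdot d^2}{3\tau}.
\end{aligned}
$$
Here $d^2$ is the coordinatewise square. Adding the identity $\gamma(\bar q'-\bar q)\cdot B=\ell(q)-\ell(q')$ and rearranging gives
$$
\bar r+\gamma\bar q'\cdot(B+d-2\kappa\tau e_z)\le\bar r+\gamma\bar q\cdot(B+2\kappa\tau e_z)+\gamma\bar q\cdot\Big(d+\frac{d^2}{3\tau}\Big)+2\ell(q)+4\tau\xi .
$$
The first two terms on the right sum to at most $T_s^\pi(B+2\kappa\tau e_z)$. For $v\ge-1$, we have $e^v-1\ge v+v^2/2+v^3/6\ge v+v^2/3$. Apply this with $v=d(i)/\tau$, and maximize over $q'$. ∎

## D Proof of Lemma 3.4

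Put $Y_i=X_i'/X_i$ and $\theta=\tau\log Y_s$. Let $d(i)=\tau\log(Y_i/Y_s)$ on $\mathcal S'$ and $d(z)=0$. Since $\log(3/2)<1/2$, we have $|\theta|\le\tau/2$ and $\|d\|_\infty\le\tau$.

Let $B=V[X,m_j+3\kappa\tau]$. For $i\ne z$, we have $B(i)\le M-E+\tau/2\le m_j$, so the gap condition of Lemma 3.3 holds. Moreover,
$$
B+2\kappa\tau e_z=V[X,m_{j+1}],\qquad V[X',m_j]\le B+d-2\kappa\tau e_z+\theta .
$$
The second relation is an equality on $\mathcal S'$, and at $z$ it reads $0\le\kappa\tau+\theta$. Using $T_s\le T_s^\pi$, Lemma 3.3, the choice of $\pi$, and $4\tau\xi=\delta$, we obtain
$$
\begin{aligned}
F_s(X',m_j)&\le T_s^\pi(B+d-2\kappa\tau e_z)+\gamma\theta-B(s)-\theta\\
&\le F_s(X,m_{j+1})+4\delta-(1-\gamma)\theta+\gamma\tau\sum_{i\in\mathcal S'}\bar q(i)\Big(\frac{Y_i}{Y_s}-1\Big).
\end{aligned}
$$
The hypothesis on $X'$ now gives
$$
(1-\gamma)\log Y_s\le\gamma\sum_{i\in\mathcal S'}\bar q(i)\,(Y_i/Y_s-1).
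$$
Multiplying by $Y_s$ and using $Y_s\log Y_s\ge Y_s-1$ proves (8). ∎

## E Proof of Lemma 3.5

The residual $F_s(X,m)$ is nondecreasing in $X_i$ for $i\ne s$. Hence every set $\mathcal X_j(I)$ is closed under coordinatewise maxima. It is also compact, so when nonempty it has a greatest element $X^*$.

If $I$ is empty, return the all-ones vector. Otherwise work in the coordinates $I$, with the others fixed at 1. Put $\rho=\delta/(2\tau)=1/(200nH)$. For each $i\in I$, run (E1) and answer a query $X$ as follows.

1. If $X$ is outside the box, return the outward normal of a violated facet.
2. Otherwise estimate $F_s(X,m_{j+1})$ to within $\delta$ for all $s\in I$. If some estimate is below $-(7j+6)\delta$, return the cut (8) for that $s$.
3. Otherwise record $X$ and return the cut $X_i'\ge X_i$.

The left side of (8) is a rational affine function of $X'$. It vanishes at $X'=X$ and has a positive coefficient on $X_s'$, so it is a legitimate answer in (E1). Every recorded point belongs to $\mathcal X_{j+1}(I)$.

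Let $K$ be the set of points of the box that equal 1 outside $I$ and are within $\rho$ of $X^*$ in every coordinate. It contains a cube of side $\rho$ in the coordinates $I$. For $X'\in K$, we have $\|V[X',m_j]-V[X^*,m_j]\|_\infty\le\delta/2$. Hence
$$
F_s(X',m_j)\ge-(7j+1)\delta\qquad(s\in I).
$$
In case 2 we have $F_s(X,m_{j+1})<-(7j+5)\delta$, so Lemma 3.4 shows that the cut keeps all of $K$. The cut in case 1 also keeps $K$. The cut in case 3 keeps $K$ unless $X_i>X_i^*-\rho$.

By (E1), some cut of the $i$th run fails to keep $K$. That run therefore records a point with $X_i>X_i^*-\rho$. Let $\hat X$ be the coordinatewise maximum of all points recorded in all runs. Then $\hat X\in\mathcal X_{j+1}(I)$ and $\tau\log\hat X\ge\tau\log X^*-\delta/2$.

There are fewer than $n$ runs, each with $\mathrm{poly}(n,\log H)$ queries. By Section 2.3, each answer takes polynomial time. ∎

## F Proof of Lemma 4.1

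**Every call is valid.** The set $\mathcal X_0(\emptyset)$ is nonempty. A state added after call $j$ satisfies $F_s(\hat X,m_{j+1})\ge-3\delta\ge-7(j+1)\delta$. Thus $\hat X$ belongs to $\mathcal X_{j+1}(I)$ for the enlarged set $I$, as the next call requires. Since $|\mathcal S'|=n-1$, the loop ends at some $j\le n-1$. From now on, $j$, $I$, $X^*$ and $\hat X$ refer to the last call.

**Upper bound.** Let $V=V[\hat X,M]$. Since $m_{j+1}\le M$, we have $V(s)\le T_sV+7n\delta$ for $s\in I$. Suppose that $\zeta=\max_s(V-W)(s)$ is positive and is attained at $s$. Then $s\in I$, because $V\le W$ elsewhere. Also $W(s)<V(s)<M$, so (5) gives $W(s)=T_sW$. Hence
$$
\zeta\le T_sV-T_sW+7n\delta\le\gamma\zeta+7n\delta .
$$
In all cases, therefore,
$$
V\le W+7n\delta H=W+0.07\tau. \tag{11}
$$

**Lower bound.** Let $b\ge0$ be the least number such that the vector
$$
G=W-(E-\tau/3)-b
$$
satisfies $G\le U$ on $\mathcal S'\setminus I$. Since $G$ is a downward shift of $W$, (5) gives $G(s)\le T_sG$ on $\mathcal S'$. We also have $G(z)\le m_0$, and $G\le U+\tau/3$ on $\mathcal S'$.

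Define $X^\circ$ on $\mathcal S'$ by
$$
U+\tau\log X^\circ=\max\{U+\tau\log X^*,\,G\}.
$$
It lies in the box because $e^{1/3}<3/2$, and it equals 1 outside $I$. Consider $s\in I$. If $X_s^\circ=X_s^*$, then $F_s(X^\circ,m_j)\ge F_s(X^*,m_j)$. Otherwise $V[X^\circ,m_j]\ge G$ with equality at $s$, so $F_s(X^\circ,m_j)\ge T_sG-G(s)\ge0$.

Thus $X^\circ\in\mathcal X_j(I)$, and so $X^\circ\le X^*$. Lemma 3.5 now gives
$$
V[\hat X,m_{j+1}]\ge G-\delta. \tag{12}
$$

If $b>0$, then some $s\in\mathcal S'\setminus I$ has $G(s)=U(s)$. For this state, (12) gives
$$
F_s(\hat X,m_{j+1})\ge T_sG-\delta-U(s)\ge-\delta .
$$
Its estimate is then at least $-2\delta$, so the loop would not have ended. Hence $b=0$, and (12) reads
$$
V\ge W-E+\tau/3-\delta\quad\text{on }\mathcal S'. \tag{13}
$$

**Conclusion.** Step 3 and (11) give $U'\le W$. Since $\delta\le0.005\tau$, step 3 and (13) give
$$
W\le U'+E-\tau/3+0.155\tau\le U'+E-\tau/6 .
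$$
By (7), $\tau/6=E/(36n\kappa)$. ∎

## G Proof of Theorem 4.2

By Lemma 4.1, a test ends with $W-\eta\le U\le W$. Its final estimate is therefore within $2\eta$ of $T_zW$.

If the test accepts, then $T_zW\ge M-4\eta$. Together with (5), this gives $W\le TW+4\eta$. By (3), $U\le V^*+4\eta H$.

Now let $z\in\mathcal Z$ maximize $V^*$, and put $M^*=V^*(z)$. For $M\le M^*$, the vector $G=V^*-(M^*-M)$ satisfies $G\le TG$, $G\le M$ and $G(z)=M$. Iterating the operator in (5) from $G$ gives
$$
W_{z,M}\ge V^*-(M^*-M),\qquad T_zW_{z,M}\ge T_zG\ge M. \tag{14}
$$
Every $M\le M^*$ is therefore accepted. The upper endpoint of the bisection stays at least $M^*$, so its final lower endpoint is an accepted value $M\ge M^*-\eta$. Monotonicity in $M$ and (14) give $W_{z,M}\ge V^*-\eta$. We conclude that
$$
V^*-2\eta\le\hat V\le V^*+4\eta H .
$$
It follows that $\|\hat V-V^*\|_\infty\le4\eta H\le\epsilon$, and
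$$
T^{\hat\pi}V^*\le T\hat V+\eta+4\eta H\le V^*+9\eta H=V^*+(1-\gamma)\epsilon .
$$
The bound on $V^{\hat\pi}$ follows from (3).

Let $L=\log(2H/\epsilon)$. There are $O(nL)$ tests, $O(n\kappa L)$ refinements per test, and at most $n^2$ runs of (E1) per refinement. After $k$ refinements, $E=H(1-1/(36n\kappa))^k$, which has polynomial length. The entries of $U$ are bounded by $H$ in absolute value and are rounded in step 3, so they also have polynomial length. Lemma 3.5 completes the time bound. ∎

## H Proof of Theorem 4.4

By Lemma 2.2, Assumption 2.1 holds. Let $p_{\min}$ be the smallest nominal probability. By Lemma 3.2, (6) holds for every $z$, with
$$
\kappa=O\big(\log(nH/p_{\min})\big),\qquad\kappa=4n,\qquad\kappa=O(1)
$$
in cases (a), (b) and (c), respectively. Theorem 4.2 with $\mathcal Z=\mathcal S$ proves the discounted statement.

For average costs, take $\lambda$ from Lemma 2.2 and set $1-\gamma=\lambda\epsilon/2$. Then $\log H$ is polynomial in the input length and $\log(1/\epsilon)$. Let $v_+$ and $v_-$ be the largest and smallest entries of $V^*$. Nature can send mass $\lambda$ to a maximizer of $V^*$ under every action, so
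$$
v_+\le1+\gamma v_+,\qquad v_-\ge\gamma\big(\lambda v_++(1-\lambda)v_-\big).
$$
Subtracting gives $v_+-v_-\le1/\lambda$.

Run Algorithm 2 with accuracy $\epsilon/4$, and put $w=\gamma V^*$. Every $P\in\mathcal P$ satisfies
$$
r^{\hat\pi}+P^{\hat\pi}w-w\le T^{\hat\pi}V^*-\gamma V^*\le(1-\gamma)v_++\epsilon/4 .
$$
Next let $P^*$ attain the maximum in the max-min formula for $T_sV^*$ at every state. Every policy $\pi$ satisfies
$$
r^\pi+(P^*)^\pi w-w\ge V^*-\gamma V^*\ge(1-\gamma)v_- .
$$
By (1), for every $s$,
$$
(1-\gamma)v_-\le g^*(s)\le g_{\mathcal P}^{\hat\pi}(s)\le(1-\gamma)v_++\epsilon/4 .
$$
This interval has length at most $3\epsilon/4$. For any fixed state $s_0$, the number $\hat g=(1-\gamma)\hat V(s_0)$ lies within $\epsilon/4$ of the interval. Both claims follow. ∎

## I Proof of Theorem 4.6

**The game.** A simple stochastic game has $N$ vertices: two sinks labeled 0 and 1, and Min, Max and Random vertices with two successors each. It is *stopping* if every pair of strategies reaches a sink almost surely. We use the following facts from [6].

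* The general problem reduces in polynomial time to deciding whether $v(s_0)>1/2$ in a stopping game, where $v$ is the value vector.
* The value equals the label at a sink. At the other vertices it is the minimum, maximum or average of the successors' values.
* Each value is rational with denominator at most $4^N$.

Put $\sigma=4^{-N-1}$ and $c=1/2+\sigma$. Then either $v(s_0)\ge c+\sigma$ or $v(s_0)\le c-\sigma$.

A Max vertex whose successors coincide may be treated as a Min vertex. A Max vertex of a stopping game has no self-loop.

Let $u(s)$ be the largest expected absorption time over all pairs of strategies. Then $u\le N2^N$, and $u=0$ at the sinks. At Min and Max vertices, $u(s)\ge1+u(s')$ for each successor $s'$. At Random vertices, $u(s)$ is one plus the average over the successors. Put $\theta=\sigma/(4N2^N)$, so that $0\le\theta u\le\sigma/4$.

**The robust MDP.** The states are the vertices. The cost at a sink is its label, and the cost elsewhere is $c$. Define rows $p^\circ$ as follows, with two identical actions at every state that is not a Min vertex.

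* A Min vertex has one deterministic action for each successor.
* A Random vertex moves to each successor with probability $1/2$.
* A Max vertex moves to each successor with probability $\beta$ and otherwise stays.
* A sink moves according to $(1-\sigma/4)e_{s_0}+(\sigma/4)\nu$, where $\nu$ is uniform.

The nominal rows are $p=(1-\zeta)p^\circ+\zeta\nu$, and the radius is $R=3\beta/(2\alpha)$. We take $\zeta=0$ if $\alpha=1$, and $\zeta>0$ otherwise. We claim that $\beta$ and then $\zeta\le\beta\theta/16$ can be chosen, with polynomial length, so that the following three properties hold.

1. Every row $q$ in a ball satisfies $\|q-p^\circ\|_1\le\theta/4$.
2. Every such row has mass at most $\beta\theta/16$ outside the support of $p^\circ$.
3. At a Max vertex $s$, the ball contains $(1-\zeta)\big((1-\beta)e_s+\beta e_{s'}\big)+\zeta\nu$ for either successor $s'$. It contains no row that vanishes on both successors.

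For property 1, Jensen's inequality gives $\mathrm{KL}\le\alpha D_\alpha$. Pinsker's inequality then gives $\|q-p^\circ\|_1\le\sqrt{3\beta}+2\zeta$.

For property 2, the mass is zero if $\alpha=1$. Otherwise, Hölder's inequality bounds it by $(1+\alpha(\alpha-1)R)^{1/\alpha}\zeta^{1-1/\alpha}$.

For property 3, write $D_\alpha(q,p)=\sum_ip_if(q_i/p_i)$ with
$$
f(x)=\frac{x^\alpha-\alpha x+\alpha-1}{\alpha(\alpha-1)},
$$
or with $f(x)=x\log x-x+1$ when $\alpha=1$. Then $f\ge0$, $f(0)=1/\alpha$ and $f(1+x)=O(x^2)$ near $x=0$. When $\zeta=0$, the stated row has divergence $\beta/\alpha+O(\beta^2)\le R$. Joint convexity extends this to $\zeta>0$. A row that vanishes on both successors has divergence at least $2\beta(1-\zeta)/\alpha>R$.

**Ergodicity.** By property 1, sink rows keep full support, and Min and Random rows keep their successors. By property 3, Max rows keep at least one successor. Since the game is stopping, every state can reach a sink under any policy and kernel. A sink can move to every state, including itself. Every induced chain is therefore irreducible and aperiodic.

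**The case $v(s_0)\ge c+\sigma$.** Let $w=v-\theta u$. At each Max vertex, let nature use the row from property 3 toward a successor of largest value. Elsewhere, let it use the nominal rows.

If the mixing with weight $\zeta$ is ignored, the quantity $r(s,a)+q\cdot w-w(s)$ is at least $c+\theta$ at Min and Random vertices. It is at least $c+\beta\theta$ at Max vertices, and at least $v(s_0)-\sigma/2\ge c+\theta$ at the sinks. The mixing changes it by at most $2\zeta$. By (1),
$$
g^*\ge c+\tfrac78\beta\theta .
$$

**The case $v(s_0)\le c-\sigma$.** Let $w=v+\theta u$, and let the agent choose a successor of least value at each Min vertex.

Under $p^\circ$, the same quantity is at most $c-\theta$ at Min vertices, Random vertices and sinks. By property 1, it is at most $c$ there for every row in the ball. At a Max vertex, both successors satisfy $w(s')\le w(s)$, so property 2 bounds it by $c+\beta\theta/8$. By (1),
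$$
g^*\le c+\tfrac18\beta\theta .
$$

Approximating $g^*$ to within $\epsilon=\beta\theta/4$ distinguishes the two cases, and $\log(1/\epsilon)$ is polynomial in $N$. ∎
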